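# The worst-case Berry–Esseen exponent of the weighted regression estimator under polynomially (α,β)-mixing errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the weighted estimator in fixed design regression is guaranteed to approach normality. The errors are $(\alpha,\beta)$-mixing with $\lambda(m)=O(m^{-a})$ for some $a>0$ and need not be stationary. They have bounded moments of order $r\in(2,3]$ and satisfy a lower variance bound on intervals. If the weights occupy about $k$ consecutive indices and vanish to orders $s_1,s_2\ge0$ at the two ends, the worst-case Kolmogorov distance is $k^{-\kappa_*+o(1)}$, where

$$\kappa_*=\min\Big\{\frac r2-1,\ a,\ \frac ab\Big\},\qquad b=\min\Big\{\alpha+\frac{2a}{2s_1+1},\ \beta+\frac{2a}{2s_2+1}\Big\}.$$

When $a/b$ is strictly the smallest of the three terms, the exact order is $k^{-a/b}$, and it is attained by errors with values $\pm1$. In particular, no polynomial mixing rate guarantees the rate $k^{-1/2}$ for nearest neighbor weights.

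*Mathematics subject classification (2020):* 62G20, 60F05.

*Keywords and phrases:* Nonparametric regression, weighted estimator, $(\alpha,\beta)$-mixing, Berry–Esseen bound, lower bound.

## 1. Introduction

Confidence intervals in nonparametric regression usually rest on a normal approximation, so it matters how much accuracy is lost when the observations are dependent. Consider the fixed design model

$$Y_{ni}=g(x_{ni})+\varepsilon_{ni},\qquad 1\le i\le n,$$

where $g$ is unknown and $(\varepsilon_{n1},\dots,\varepsilon_{nn})$ is distributed as the first $n$ terms of a centered sequence $\{\varepsilon_i\}$. The weighted estimator of Georgiev (1985) is

$$g_n(x)=\sum_{i=1}^n w_{ni}(x)Y_{ni}.$$

We measure dependence as in Bradley and Bryc (1985). Let $0<\alpha,\beta<1$ with $\alpha+\beta=1$, and let $\mathcal F_i^j=\sigma(\varepsilon_i,\dots,\varepsilon_j)$.

**Definition 1.1.** Let $\lambda(m)$ be the smallest constant such that

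$$|\operatorname{Cov}(X,Y)|\le\lambda(m)\|X\|_{1/\alpha}\|Y\|_{1/\beta}\tag{1.1}$$

for all $j\ge1$, $X\in L_{1/\alpha}(\mathcal F_1^j)$ and $Y\in L_{1/\beta}(\mathcal F_{j+m}^\infty)$. The sequence is *$(\alpha,\beta)$-mixing* if $\lambda(m)\to0$. For $\alpha=\beta=1/2$, $\lambda(m)$ is the $\rho$-mixing coefficient $\rho(m)$.

Samura et al. (2024) proved that $g_n(x)$ is asymptotically normal for identically distributed, possibly non-stationary errors with $\sum_m\lambda(m)^{1/(2(\alpha\vee\beta))}<\infty$, under moment, variance and blocking conditions. Their theorem gives no rate. We ask for the best rate that can be added to it.

Rates are known under several related conditions. For stationary sequences, Tikhomirov (1980) came within logarithmic factors of $n^{-1/2}$ under exponential mixing, and Rio (1996) reached $n^{-1/2}$ for bounded variables with $\sum m\varphi(m)<\infty$. Williams and Hafouta (2026) studied statistics of non-stationary $\varphi$-mixing sequences, and Hafouta and Leppänen (2026) obtained optimal Wasserstein rates under $\varphi$- and $\psi$-mixing. Jirak (2026) gave sharp conditions for the rate $n^{-1/2}$ in terms of physical dependence.

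For the weighted estimator and for general $\rho$-mixing sequences, the available rates are slower. Zhuansun et al. (2022) obtained a rate near $n^{-1/4}$ for the estimator under $\varphi$-mixing errors. Under $\rho$-mixing, Wang and Hu (2019) proved the rate $n^{-1/6}\log n$ and applied it to the estimator, and Lu et al. (2022) improved it to at best $n^{-1/4}\log^{1/2}n$. Dedecker et al. (2021) obtained the latter order for bounded non-stationary sequences with $\sum m\rho(m)<\infty$, using a weaker version of the coefficient. Under the assumptions below, with $\alpha=\beta=1/2$, three moments and $a>1/4$, we obtain $n^{-2a/(4a+1)}$ for unweighted sums and show that this cannot be improved.

More generally, we find the worst-case exponent for every $(\alpha,\beta)$, every $a>0$, every $r\in(2,3]$ and all weights that behave like powers at the ends of their support. All the $(\alpha,\beta)$-mixing conditions are qualitatively equivalent to $\rho$-mixing, but the exponent distinguishes them: the left end of the weights interacts with $\alpha$ and the right end with $\beta$.

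Our main example changes an independent sequence essentially only when its sum is unusually close to zero. Acting on such a rare event is also the idea of the martingale examples of Bolthausen (1982) and Dedecker et al. (2021). The upper bound uses an expansion in the spirit of Tikhomirov (1980), localized in both space and frequency. As in Bolthausen (1982) and Rio (1996), concentration is controlled by the Kolmogorov distance being estimated.

Section 2 states and illustrates the results, and Section 3 proves them. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and the positive constants $c,C$ depend only on the parameters in the assumptions and on fixed auxiliary exponents. Covariances of complex variables are bilinear, so (1.1) holds for them up to a factor $4$.

## 2. Main results and numerical illustration

### 2.1. Main results

Fix $x$ and omit it from the weights, which are assumed not all zero. Put

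$$w_n=\max_i|w_{ni}|,\qquad k_n=w_n^{-2}\sum_{i=1}^n w_{ni}^2 .$$

Thus $k_n$ is the effective sample size. For a random variable $Z$, let $\Delta(Z)$ be the Kolmogorov distance between its law and the normal law with the same mean and variance. Write $\Delta_n=\Delta(g_n(x))$.

Fix $a>0$, $r\in(2,3]$ and $K\ge2$.

**Assumption B1.**
(i) $E\varepsilon_i=0$ and $\|\varepsilon_i\|_r\le K$ for all $i$.
(ii) $\lambda(m)\le Km^{-a}$ for all $m\ge1$.

**Assumption B2.** For every interval $I\subset\{1,\dots,n\}$,

$$\operatorname{Var}\Big(\sum_{i\in I}w_{ni}\varepsilon_i\Big)\ge K^{-1}\sum_{i\in I}w_{ni}^2-Kw_n^2 .$$

**Assumption B3.** The nonzero weights have consecutive indices $i_n+1,\dots,i_n+N$, where $N=N_n$. For fixed $s_1,s_2\ge0$,

$$K^{-1}\le \frac{N|w_{n,i_n+j}|}{(j/N)^{s_1}\big((N+1-j)/N\big)^{s_2}}\le K,\qquad 1\le j\le N .$$

**Remark 2.1.** Assumption B2 is a local, and hence stronger, form of condition A2(iii) of Samura et al. (2024). It holds in their simulation model. Assumption B3 implies $k_n\asymp N_n$. For the design $x_{ni}=i/n$, nearest neighbor weights satisfy it with $s_1=s_2=0$. Weights from the kernel $(1-u^2)_+^s$ satisfy it with $s_1=s_2=s$ when both ends of the window are design points.

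Under B3, define

$$b_1=\alpha+\frac{2a}{2s_1+1},\qquad b_2=\beta+\frac{2a}{2s_2+1},\qquad b=b_1\wedge b_2 .\tag{2.1}$$

We begin with the lower bounds.

**Theorem 2.1.** *Let the weights satisfy B3, with $k_n$ sufficiently large. For each of the following statements there is a sequence of identically distributed errors, depending on $n$ and satisfying B1 and B2, for which it holds.*

*(i) Provided $a/b<1/2$: the errors take the values $\pm1$ and $\Delta_n\ge ck_n^{-a/b}$.*

*(ii) The errors take the values $\pm1$ and $\Delta_n\ge ck_n^{-a}(\log k_n)^{b-1}$.*

*(iii) The errors are independent and $\Delta_n\ge ck_n^{1-r/2}$.*

*If $a/b<1/2$, $k_n\to\infty$ and $i_n\to\infty$, then a single sequence of errors satisfies (i) for infinitely many $n$.*

Part (iii) is the classical moment obstruction, included for completeness. The next theorem shows that there are no further obstructions at the level of exponents.

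**Theorem 2.2.** *Suppose that B1 and B2 hold. For arbitrary weights put $b=(\alpha\wedge\beta)+2a$; if B3 holds, $b$ may instead be taken from (2.1). Then*

$$\Delta_n\le Ck_n^{-\kappa}$$

*for every $\kappa>0$ such that $\kappa<r/2-1$, $\kappa<a$ and $\kappa\le a/b$.*

Since $r/2-1\le1/2$, the two theorems combine as follows.

**Corollary 2.1.** *Let B3 hold with $k_n\to\infty$, and let $\Delta_n^*$ be the supremum of $\Delta_n$ over all errors satisfying B1 and B2. Then*

$$\Delta_n^*=k_n^{-\kappa_*+o(1)},\qquad \kappa_*=\min\{r/2-1,\ a,\ a/b\}.$$

*If $a/b<\min\{r/2-1,a\}$, then $\Delta_n^*\asymp k_n^{-a/b}$.*

**Remark 2.2.** Let $\gamma=\alpha\wedge\beta$. Since $\lambda$ is nonincreasing, the summability condition of Samura et al. (2024) gives $\lambda(m)=O(m^{-2(1-\gamma)})$. Their assumptions A1–A3 with $r=3$, together with B2, therefore imply

$$\Delta_n=O\big(w_n^{(2-2\gamma)/(4-3\gamma)}\big).$$

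Their blocking assumption A4 is not needed. The exponent, which is $2/5$ for $\alpha=\beta$, cannot be increased under these hypotheses, even for bounded errors and the nearest neighbor weights of their simulation. This follows from Theorem 2.1(i) with $a$ slightly larger than $2(1-\gamma)$.

**Remark 2.3.** The usual treatment of $(\alpha,\beta)$-mixing passes through the inequality $\rho(m)\lesssim\lambda(m)^{1/(2(\alpha\vee\beta))}$. For equal weights, this route can give at best the exponent $a/(2a+\alpha\vee\beta)$. For $r=3$ and $a\ge1/2$, the true exponent is $a/(2a+\alpha\wedge\beta)$.

**Remark 2.4.** The examples in Theorem 2.1(i) and (ii) are not stationary, and we make no claim about the worst case among stationary errors. We also do not determine the factor $k_n^{o(1)}$ outside the last case of Corollary 2.1.

### 2.2. Numerical illustration

The table lists values of $\kappa_*$ for $r=3$, computed from Corollary 2.1.

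| $(\alpha,\beta)$ | $(s_1,s_2)$ | $a=1/5$ | $a=3/5$ | $a=1$ | $a=2$ |
|---|---|---|---|---|---|
| $(1/2,1/2)$ | $(0,0)$ | 1/5 | 6/17 | 2/5 | 4/9 |
| $(3/4,1/4)$ | $(0,0)$ | 1/5 | 12/29 | 4/9 | 8/17 |
| $(3/4,1/4)$ | $(1/4,0)$ | 1/5 | 12/29 | 12/25 | 1/2 |
| $(3/4,1/4)$ | $(0,1/4)$ | 1/5 | 1/2 | 1/2 | 1/2 |
| any | $(1,1)$ | 1/5 | 1/2 | 1/2 | 1/2 |

Nearest neighbor weights never reach the exponent $1/2$, whereas Epanechnikov weights (last row) reach it for all $a\ge1/2$. The third and fourth rows show that reflecting the weights can change the exponent.

## 3. Proofs of the main results

Let $c_1,\dots,c_n\in[-1,1]$. For a set $I$ of indices write

$$X_I=\sum_{i\in I}c_i\varepsilon_i,\qquad |I|=\sum_{i\in I}c_i^2 .$$

We call $|I|$ the *mass* of $I$, or of $X_I$. In the proofs of the theorems, $c_i=w_{ni}/w_n$, so the total mass is $k=k_n$.

The first lemma is the interpolation argument of Bradley and Bryc (1985).

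**Lemma 3.1.** *Assume B1(ii) and let $1<p<\infty$. There is $\tau>0$ such that*

$$|\operatorname{Cov}(X,Y)|\lesssim m^{-\tau}\|X\|_{p/(p-1)}\|Y\|_p$$

*whenever $X$ is $\mathcal F_1^j$-measurable and $Y$ is $\mathcal F_{j+m}^\infty$-measurable. In particular, $\rho(m)$ decays polynomially.*

*Proof.* The operator $Y\mapsto E(Y\mid\mathcal F_1^j)-EY$ has norm at most $2$ on $L_1$ and $L_\infty$, and at most $\lambda(m)$ on $L_{1/\beta}(\mathcal F_{j+m}^\infty)$. Apply the Riesz–Thorin theorem. □

The next lemma is the case of polynomial decay in Theorem 1.1 of Shao (1995).

**Lemma 3.2.** *Let $p\ge2$, and let $\{\xi_i\}$ be centered with $\rho(m)\le C_0m^{-\tau}$, where $\tau>0$. Then, with $C=C(p,C_0,\tau)$,*

$$E\Big|\sum_{i=j+1}^{j+m}\xi_i\Big|^p\le C\Big(m^{p/2}\max_{j<i\le j+m}\|\xi_i\|_2^p+m\max_{j<i\le j+m}\|\xi_i\|_p^p\Big).$$

The constant is uniform over all such sequences, since otherwise a concatenation of independent finite sequences would contradict Shao's theorem.

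For unequal coefficients we use doubling arguments of the kind found in Ibragimov (1975) and Utev (1990).

**Lemma 3.3.** *Under B1, $\|\sum e_i\varepsilon_i\|_r\lesssim(\sum e_i^2)^{1/2}$ for all finitely supported real sequences $(e_i)$.*

*Proof.* Normalize $\sum e_i^2=1$. Let $A_m$ be the best constant in the corresponding $L_2$ inequality for coefficients supported on $m$ consecutive indices. For large $m$, the middle third of these indices contains a run of $\lfloor\sqrt m\rfloor$ indices on which $\sum e_i^2\lesssim m^{-1/2}$. Removing this run gives

$$A_m\le A_{\lfloor2m/3\rfloor}\Big(\big(1+\rho(\lfloor\sqrt m\rfloor)\big)^{1/2}+Cm^{-1/4}\Big).$$

By iteration and Lemma 3.1, $\sup_mA_m\lesssim1$.

Now let $A<\infty$ be the best $L_r$ constant for coefficients supported on a fixed finite set. Let $j$ be the first index with $\sum_{i\le j}e_i^2>1/2$, and put $U=\sum_{i<j}e_i\varepsilon_i$ and $V=\sum_{i\ge j+m}e_i\varepsilon_i$. Both have $L_r$ norm at most $A/\sqrt2$. We have

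$$|U+V|^r\le|U|^r+|V|^r+C\big(|U|^{r-1}|V|+|U||V|^{r-1}\big).$$

Since $r-1\le2$, the $L_2$ bound and Lemma 3.1 yield

$$A\le\big((2^{1-r/2}+Cm^{-\tau})A^r+C\big)^{1/r}+Km .$$

Choosing a constant $m$ with $2^{1-r/2}+Cm^{-\tau}<1$ gives $A\lesssim1$. □

A set of mass at most $u$ can be cut into at most $u+1$ successive groups, each of mass at most $2$. By Lemma 3.3, the group sums again satisfy B1, with a larger constant.

**Lemma 3.4.** *If $\xi_1,\dots,\xi_m$ satisfy B1, their sum equals $S'+S''$, where $S'$ and $S''$ are centered functions of $\xi_1,\dots,\xi_m$ and*

$$\|S'\|_p\lesssim\sqrt m\quad(1\le p<\infty),\qquad E|S''|^s\lesssim m^{1+(s-r)/2}\quad(1\le s\le r).$$

*Consequently, under B1, if $|I|\le u$ and $u\ge1$, then for every fixed $p\ge1$,*

$$P(|X_I|>y)\lesssim(\sqrt u/y)^p+uy^{-r},\qquad y>0.\tag{3.1}$$

*Proof.* Let $S'$ be the centered sum of the variables $\xi_i\mathbf 1(|\xi_i|\le\sqrt m)$. For $p\ge r$, Lemma 3.2 gives

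$$E|S'|^p\lesssim m^{p/2}+m^{1+(p-r)/2}\lesssim m^{p/2},\qquad E|S''|^r\lesssim m^{r(4-r)/4}+m\lesssim m.$$

The triangle inequality gives $E|S''|\lesssim m^{1+(1-r)/2}$, and Hölder's inequality covers $1<s<r$. For (3.1), apply this decomposition to the group sums and use Markov's inequality. □

**Lemma 3.5.** *Assume B1 and let $0<\kappa_0<\min\{a,r/2-1\}$. If $|I|\le u$ and $u\ge1$, then*

$$\big|Ee^{\mathrm itX_I}-e^{-t^2\operatorname{Var}(X_I)/2}\big|\lesssim u^{-\kappa_0}\big((|t|\sqrt u)^r+(|t|\sqrt u)^3\big).$$

*Proof.* Take $t>0$. Pass to group sums and append zeros, so that their number is $2^J\asymp u$. We estimate the error made in merging two adjacent dyadic blocks of $m$ groups each. Let $U$ and $V$ be their sums divided by $\sqrt m$, and put $\theta=t\sqrt m$.

Number the groups in each block starting from the common boundary. Piece $0$ consists of group $1$, and piece $l\ge1$ of the groups numbered in $(2^{l-1},2^l]$. Applying Lemma 3.4 to every piece gives $U=U'+U''$ and $V=V'+V''$, where

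$$V'=\sum_lV_l',\qquad \|V'_l\|_p\lesssim(2^l/m)^{1/2},$$

and similarly for $U'$. The variable $W=|U'|+|V'|$ has bounded moments of every order. The variable $Z=|U''|+|V''|$ satisfies $EZ^s\lesssim(\log2m)^rm^{1-r/2}$ for $1\le s\le r$. Hölder's inequality, with a high moment of $W$, gives

$$EZ^r\lesssim m^{-\kappa_0},\qquad EW^jZ^s\lesssim m^{-\kappa_0}\quad(j=0,1,2;\ 1\le s\le2).\tag{3.2}$$

Also, because $\kappa_0<\min\{a,1/2\}$,

$$\sum_{2^l\le m}2^{-la}(2^l/m)^{1/2}\lesssim m^{-\kappa_0}.\tag{3.3}$$

By (1.1) and (3.3), $|\operatorname{Cov}(U',V')|\lesssim m^{-\kappa_0}$. Hence, by (3.2),

$$|\operatorname{Cov}(U,V)|\lesssim m^{-\kappa_0}.\tag{3.4}$$

Put $\varrho(y)=e^{\mathrm iy}-1-\mathrm iy$, and let $f$ be $1$-Lipschitz with $f(0)=0$. Write $f(\theta V')$ as the telescoping sum of the differences

$$f\Big(\theta\sum_{j\ge l}V_j'\Big)-f\Big(\theta\sum_{j>l}V_j'\Big).$$

The $l$th difference is bounded by $\theta|V_l'|$ and depends only on groups at distance $\gtrsim2^l$ from $U$. Since $|\varrho(y)|\le y^2$, (1.1) and (3.3) give

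$$|\operatorname{Cov}(\varrho(\theta U'),f(\theta V'))|\lesssim\theta^3m^{-\kappa_0}.$$

Moreover, $|f(\theta V)|\le\theta(W+Z)$ and

$$|\varrho(\theta U)-\varrho(\theta U')|\lesssim\theta^2WZ+(\theta Z)^{r-1},\qquad |f(\theta V)-f(\theta V')|\le\theta Z.$$

It follows from (3.2) that

$$|\operatorname{Cov}(\varrho(\theta U),f(\theta V))|\lesssim(\theta^r+\theta^3)m^{-\kappa_0}.$$

The same holds with $U$ and $V$ interchanged. This bounds both terms on the right of the identity

$$\operatorname{Cov}(e^{\mathrm i\theta U},e^{\mathrm i\theta V})+\theta^2\operatorname{Cov}(U,V)=\operatorname{Cov}(\varrho(\theta U),e^{\mathrm i\theta V})+\operatorname{Cov}(\mathrm i\theta U,\varrho(\theta V)).$$

For $y,z\ge0$ we have $|e^{-y}-e^{-z}+y-z|\le|y-z|(y\vee z)^{1/2}$. So (3.4) gives

$$\big|e^{-\theta^2\operatorname{Var}(U+V)/2}-e^{-\theta^2(\operatorname{Var}U+\operatorname{Var}V)/2}+\theta^2\operatorname{Cov}(U,V)\big|\lesssim\theta^3m^{-\kappa_0}.$$

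Thus the error in the normal approximation of the characteristic function of the merged block is at most the sum of the errors for its halves, plus $C(\theta^r+\theta^3)m^{-\kappa_0}$. For a single group the error is $O(t^r)$ by Taylor's formula. The total error is therefore at most a constant times

$$ut^r+\sum_{m=1,2,4,\dots,2^{J-1}}\frac um\big((t\sqrt m)^r+(t\sqrt m)^3\big)m^{-\kappa_0}.$$

The summands grow geometrically because $\kappa_0<r/2-1$, and the lemma follows. □

*Proof of Theorem 2.1.* Relabel the support of the weights as $1,\dots,N$, and put $S=\sum c_i\varepsilon_i$. Then $\Delta_n=\Delta(S)$, $k\asymp N$ and

$$|c_i|\asymp(i/N)^{s_1}\big((N+1-i)/N\big)^{s_2}.$$

*The construction for (i) and (ii).* Fix a smooth even probability density $\mu$ supported in $\{1\le|t|\le2\}$, and let $\psi(y)=\int e^{\mathrm ity}\mu(t)\,dt$. Then $\psi$ is a real even Schwartz function, $|\psi|\le1$, and $\psi\ge1/2$ on $[-1/2,1/2]$.

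Let $P_0$ be the law of independent symmetric signs, with expectation $E_0$. Take $0<\eta\le1/4$ and $0<\delta\le1$ such that $M=\delta\sqrt k$ exceeds a large constant. Define the law $P$ of the errors by

$$\frac{dP}{dP_0}=\frac{1+\eta\psi(S/M)}{z},\qquad z=1+\eta E_0\psi(S/M).$$

This density lies in $[1/2,2]$ and is invariant under a simultaneous change of all signs. Hence every $\varepsilon_i$ is a symmetric sign under $P$, and $\operatorname{Var}(\sum e_i\varepsilon_i)\ge\frac12\sum e_i^2$ for all coefficients. So B1(i) and B2 hold.

*The mixing rate.* We show that

$$\lambda(m)\lesssim\eta\,\delta^b(k/m)^a.\tag{3.5}$$

Errors outside the support are independent of everything else. It therefore suffices to split $\{1,\dots,N\}$ into a nonempty past, a gap $I$ of $m-1$ indices, and a nonempty future. Write $S=U+X_I+V$ accordingly. Averaging over the gap replaces $\psi$ by

$$\psi_I(y)=E_0\psi(y+X_I/M)=\int e^{\mathrm ity}\mu(t)\prod_{i\in I}\cos(c_it/M)\,dt.$$

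On the support of $\mu$, the product is positive and at most $e^{-|I|/(2M^2)}$. The first two derivatives of its logarithm are $O(|I|/M^2)$. Two integrations by parts give

$$|\psi_I(y)|\lesssim\omega\,(1+y^2)^{-1},\qquad \omega=e^{-|I|/(4M^2)}.\tag{3.6}$$

Put $\Psi=\psi_I((U+V)/M)$. If $X$ is a function of the past and $Y$ a function of the future, Hölder's inequality gives

$$E_0|XY\Psi|\le\big(E_0|X|^{1/\alpha}|\Psi|\big)^\alpha\big(E_0|Y|^{1/\beta}|\Psi|\big)^\beta\le\Lambda\|X\|_{1/\alpha,P_0}\|Y\|_{1/\beta,P_0},$$

where

$$\Lambda=\Big(\sup_yE_0|\psi_I(y+V/M)|\Big)^\alpha\Big(\sup_yE_0|\psi_I(y+U/M)|\Big)^\beta\le1 .$$

Center $X$ and $Y$ under $P_0$. This leaves their covariance under $P$ unchanged and increases their norms by at most a constant factor. Then $EXY=(\eta/z)E_0XY\Psi$, $EX=(\eta/z)E_0X\Psi$ and $EY=(\eta/z)E_0Y\Psi$. Norms under $P$ and $P_0$ are comparable, so the mixing coefficient of this split is $\lesssim\eta\Lambda$.

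One of the three parts has mass at least $k/3$. Suppose first that it is the past. By the classical Berry–Esseen theorem, every interval of length $M$ contains $U$ with $P_0$-probability $O(\delta)$. Thus (3.6) gives $\Lambda\lesssim\omega\delta^\beta$. All indices in $I$ exceed $k/3\asymp N$, so

$$|I|+1\gtrsim\sum_{l=1}^m(l/N)^{2s_2}\gtrsim k(m/k)^{2s_2+1}.$$

Consequently,

$$\omega\lesssim\Big(\frac{M^2}{|I|+1}\Big)^{a/(2s_2+1)}\lesssim\delta^{2a/(2s_2+1)}(k/m)^a,$$

and $\Lambda\lesssim\delta^{b_2}(k/m)^a$. If the future has mass at least $k/3$, the symmetric argument gives $\Lambda\lesssim\delta^{b_1}(k/m)^a$. If $|I|\ge k/3$, then $\Lambda\lesssim e^{-1/(12\delta^2)}\lesssim\delta^b$, which suffices because $m\le N\lesssim k$. This proves (3.5).

Hence B1(ii) holds when

$$\eta=c\min\{1,k^{-a}\delta^{-b}\}$$

with $c$ small enough.

*The distance from normality.* Let $S^*$ be centered normal with variance $\operatorname{Var}S\ge k/2$. Integration by parts gives

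$$|E\psi(S/M)-E\psi(S^*/M)|\le\Delta(S)\int|\psi'|.$$

By the Fourier representation of $\psi$, both $|E\psi(S^*/M)|$ and $|E_0\psi(S/M)|$ are at most $e^{-1/(4\delta^2)}$. Since $M$ is large, the classical Berry–Esseen theorem gives

$$E_0\psi^2(S/M)\ge\tfrac14P_0(|S|\le M/2)\gtrsim\delta .$$

As $zE\psi(S/M)=E_0\psi(S/M)+\eta E_0\psi^2(S/M)$, we conclude that

$$\Delta(S)\ge c\min\{\delta,k^{-a}\delta^{1-b}\}-Ce^{-1/(4\delta^2)}.$$

Take $\delta=k^{-a/b}$ for (i) and $\delta=1/\log k$ for (ii). In both cases $M\to\infty$ with $k$, as required.

*Part (iii).* Let $\varepsilon_i=Z_i+J_i$, with all summands independent and $Z_i$ standard normal. For a constant $A\ge1$, put $\pi=(2A\sqrt N)^{-r}$. Let $J_i=\pm A\sqrt N$ with probability $\pi/2$ each, and $J_i=0$ otherwise. Then $\|\varepsilon_i\|_r\le2$ and $\operatorname{Var}\varepsilon_i=1+A^2N\pi\le2$, so B1 and B2 hold. With probability at least $1-N\pi$, all of $J_1,\dots,J_N$ vanish. Writing $\Phi$ for the standard normal distribution function, we get

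$$\Delta(S)\ge\Phi\big(\sqrt{1+A^2N\pi}\big)-\Phi(1)-N\pi\ge(cA^2-1)N\pi$$

with an absolute constant $c$. A sufficiently large $A$ proves (iii).

*A single sequence.* If $i_n\to\infty$, choose a subsequence along which the supports are disjoint. Use construction (i) independently on these supports, and independent signs elsewhere. For a given past and future, at most one support meets both. Conditioning $X$ and $Y$ on the errors in that support preserves their covariance and does not increase their norms. So B1(ii) still holds, and B1(i) and B2 are clear. □

To prove Theorem 2.2, we need some notation and three further lemmas. Assume B1 and B2 from now on. We may take $k$ larger than any fixed constant.

Reversing $\varepsilon_1,\dots,\varepsilon_n$ interchanges $\alpha$ with $\beta$ and $s_1$ with $s_2$. So we may assume that $b=\beta+2a/(2s+1)$, where $s=s_2$ under B3 and $s=0$ for arbitrary weights. If the final segment $\{i,\dots,n\}$ has mass at most $u$, then

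$$c_i^2\lesssim(u/k)^{2s/(2s+1)}.\tag{3.7}$$

This is trivial for $s=0$. Under B3, if $i$ is the $l$th index from the right end of the support, then $c_i^2\lesssim(l/N)^{2s}$ and $u\gtrsim N(l/N)^{2s+1}$, which gives (3.7).

Put

$$\bar b=a/\kappa,\qquad M=k^{1/2-\kappa},$$

so that $\bar b\ge b$, $\bar b>1$ and $M\ge1$. Let $\ell^2\le u\wedge k$, and consider an interval of mass at least $v$ inside a final segment of mass at most $u$. By (3.7), it contains at least $c(v/u)k(\ell/\sqrt k)^{2/(2s+1)}$ indices. The mixing coefficient across it is therefore at most a constant times

$$(u/v)^ak^{-a}(\ell/\sqrt k)^{\beta-b}\le(u/v)^a(\ell/\sqrt k)^\beta(M/\ell)^{\bar b}.\tag{3.8}$$

For $0\le j\le n$ define

$$S_j=\sum_{i\le j}c_i\varepsilon_i,\qquad u_j=\sum_{i>j}c_i^2,\qquad M_j=M+\sqrt{u_j},$$

and let

$$D=\max_j\frac{\sqrt k\,\Delta(S_j)}{M_j}<\infty.$$

Our aim is to prove $D\lesssim1$. For all real $z$ and all $y\ge M_j$,

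$$P(|S_j-z|\le y)\lesssim(1+D)\,y/\sqrt k.\tag{3.9}$$

This is trivial if $u_j\ge k/2$. Otherwise $\operatorname{Var}S_j\gtrsim k$ by B2, and (3.9) follows by comparison with the normal law.

Choose $\kappa_0$ with $\kappa<\kappa_0<\min\{a,r/2-1\}$. Then choose $\nu>0$ and an integer $p$ such that

$$3\nu\le\kappa_0-\kappa,\quad(4a+4)\nu\le\bar b-1,\quad(1-\nu)\bar b>1,\quad\nu p\ge4+1/\nu.\tag{3.10}$$

In particular $\nu<1/6$. In Lemmas 3.6–3.8, fix $j$, a real number $z$ and a scale $\ell$ with

$$A_0M_j\le\ell\le k^{1/2-\nu},$$

where $A_0$ is a sufficiently large constant. Write

$$R=\frac{\ell}{M_j},\qquad H=R^\nu,\qquad L=H^3,\qquad q=\frac{(1+D)\ell}{\sqrt k},\qquad\lambda_*=H^{4a}q^\beta R^{-\bar b}.$$

Then $H$ is large, $H\le\ell^\nu$ and $H^2\ell^2\le k^{1-\nu}$. Also, $S_j$ has mass at least $k/2$.

For $h\in\{H,H^2\}$, an *$h$-cut* at a given index is formed as follows. Moving left from that index, take the shortest interval of mass at least $h\ell^2$, followed by $d=2p$ successive shortest intervals of mass at least $\ell^2/H^2$. Their total mass is at most $2h\ell^2$. Let $B,G_1,\dots,G_d$ be the corresponding sums divided by $\ell$. For a random variable $Y$, put

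$$T_i=Y-B-\sum_{l\le i}G_l,\qquad U_i(t)=e^{\mathrm itB}\prod_{l\le i}(e^{\mathrm itG_l}-1).$$

Since $e^{\mathrm itT_{i-1}}U_{i-1}=e^{\mathrm itT_i}(U_{i-1}+U_i)$, we have

$$e^{\mathrm itY}=\sum_{i=1}^de^{\mathrm itT_i}U_{i-1}(t)+e^{\mathrm itT_d}U_d(t).\tag{3.11}$$

In our applications, the two factors of the $i$th summand depend on errors on opposite sides of the interval of $G_i$.

Every cut used below lies in a final segment of $\{1,\dots,n\}$ of mass at most $3H^2\ell^2$. By (3.8), the mixing coefficient across the interval of each $G_l$ is $O(\lambda_*)$. For $|t|\le2$,

$$|U_d(t)|\lesssim Z:=\prod_{l\text{ odd}}\min\{1,|G_l|\},\qquad EZ\lesssim H^{-p}+\lambda_* .\tag{3.12}$$

Indeed, $\|G_l\|_2\lesssim1/H$ by Lemma 3.3, and the $p$ factors of $Z$ can be separated one at a time across the even-numbered intervals.

The *main cut* is the $H^2$-cut at $j$, with $Y=(S_j-z)/\ell$.

**Lemma 3.6.** *For the main cut, $0\le i\le d$ and $1/2\le|t|\le2$,*

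$$|EU_i(t)|\lesssim H^{-p}+\lambda_*.$$

*Proof.* First consider an $H$-cut, whose quantities we mark with tildes. Expanding the product writes $E\widetilde U_i(t)$ as a signed sum of $2^i$ characteristic functions. Each belongs to a variable of the form $\widetilde B+\sum_{l\in\mathcal L}\widetilde G_l$, which has variance $\gtrsim H$ by B2 and Lemma 3.3. Lemma 3.5 with $u=2H\ell^2$ gives

$$|E\widetilde U_i(t)|\lesssim e^{-cH}+H^{3/2}\ell^{-2\kappa_0}\lesssim H^{-1}.\tag{3.13}$$

For the main cut, the same expansion shows that it suffices to bound $Ee^{\mathrm it(T+B)}$, where $T$ depends only on errors preceding $B$. For $0\le l\le p$, let $f_l$ be the maximum of $|Ee^{\mathrm it(T+X_I/\ell)}|$ over initial subintervals $I$ of the interval of $B$ with $|I|\ge2lH\ell^2$. The whole interval is admissible for every such $l$, because $H\ge2p$.

For $l\ge1$, apply (3.11) to $T+X_I/\ell$, using the $H$-cut at the right end of $I$. By (1.1), (3.12) and (3.13),

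$$f_l\lesssim H^{-1}f_{l-1}+H^{-p}+\lambda_* .$$

Since $f_0\le1$, iteration gives $f_p\lesssim H^{-p}+\lambda_*$. □

The next lemma controls large final blocks on the event that the whole sum is near $z$.

**Lemma 3.7.** *For the main cut, put $V=|B|+\sum_l|G_l|$. Then*

$$P(V>L,\ |Y|\le2V)\lesssim\frac q{RH}.$$

*Proof.* Put $L_i=2^iL$ and $\ell_i=\ell L_i^{1-\nu}$. Let $i_*$ be the first $i\ge1$ with $\ell L_i>\sqrt k/2$. Let $J_0$ be the union of the intervals of the main cut. For $1\le i<i_*$, let $J_i$ be the shortest interval ending at $j$ with mass at least $\ell_i^2$. These intervals increase, and $|J_i\setminus J_{i-1}|\ge\ell_i^2/2$.

Set $V_0=V$ and $V_i=\max\{V,|X_{J_i}|/\ell\}$. By (3.1), for $1\le i\le i_*$,

$$\pi_i:=P(V_{i-1}>L_{i-1})\lesssim L_i^{-\nu p}+(\ell L_i)^{2-r}L_i^{-2\nu}.$$

Consider the first $i<i_*$, if any, with $V_i\le L_i$. This shows that the event in the lemma is contained in

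$$\{V_{i_*-1}>L_{i_*-1}\}\ \cup\bigcup_{1\le i<i_*}\big\{V_{i-1}>L_{i-1},\ |Y-X_{J_i}/\ell|\le3L_i\big\}.$$

For $1\le i<i_*$, (3.9) gives $P(|Y-X_{J_i}/\ell|\le3L_i)\lesssim qL_i$. This event is separated from $V_{i-1}$ by the interval $J_i\setminus J_{i-1}$. By (3.8) at scale $\ell_i$, with $u=3\ell_i^2$, the mixing coefficient across that interval is $\lesssim(qL_i)^\beta(RL_i^{1-\nu})^{-\bar b}$. By (1.1), the $i$th event of the union has probability at most a constant times

$$qL_i\pi_i+qR^{-\bar b}L_i^{1-(1-\nu)\bar b}.$$

Since $\ell L_i\le\sqrt k$ and $r\le3$,

$$qL_i\pi_i\lesssim qL_i^{1-\nu p}+(1+D)k^{1-r/2}L_i^{-2\nu}.$$

The right side with $i=i_*$ also bounds $\pi_{i_*}$, because $\ell L_{i_*}>\sqrt k/2$. Summing the geometric series bounds the required probability by a constant times

$$qL^{1-\nu p}+(1+D)k^{1-r/2}+qR^{-\bar b}.$$

By (3.10), each term is at most $q/(RH)$. For the middle term, use $q/R\ge(1+D)k^{-\kappa}$ and $H\le k^\nu$. □

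**Lemma 3.8.** *Let $\psi(y)=\int e^{\mathrm ity}\mu(t)\,dt$, where $\mu$ is smooth, is supported in $\{1/2\le|t|\le2\}$, and has derivatives of orders $0,\dots,p$ bounded by a constant. Then*

$$\Big|E\psi\Big(\frac{S_j-z}\ell\Big)\Big|\lesssim\frac q{RH}=(1+D)\frac{M_j}{\sqrt k}\Big(\frac{M_j}\ell\Big)^\nu.$$

*Proof.* Integrate (3.11) for the main cut against $\mu$. This writes $\psi(Y)$ as a sum of $d+1$ terms

$$F=\int e^{\mathrm itT}U(t)\mu(t)\,dt,$$

where $(T,U)$ is $(T_i,U_{i-1})$ or $(T_d,U_d)$. Each $F$ is a signed sum of at most $2^d$ values of $\psi$ at points within distance $V$ of $Y$. Also $|T-Y|\le V$ and $|\psi(y)|\lesssim(1+|y|)^{-p}$.

If $|T|>3L$, then either the event of Lemma 3.7 occurs, or $|Y|>2\max\{V,L\}$. In the second case $|F|\lesssim|Y|^{-p}$. By (3.9), $P(|Y|\le y)\lesssim qy$ for $y\ge1$. Hence

$$E|F|\mathbf 1(|T|>3L)\lesssim\frac q{RH}+qL^{1-p}\lesssim\frac q{RH}.$$

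Next, $Q:=P(|T|\le3L)\lesssim qL$ by (3.9). For $(T,U)=(T_i,U_{i-1})$, apply (1.1) across $G_i$ to $e^{\mathrm itT}\mathbf 1(|T|\le3L)$ and $U(t)$, and use Lemma 3.6. For $(T,U)=(T_d,U_d)$, apply (1.1) across $G_d$ to $\mathbf 1(|T|\le3L)$ and $Z$, and use (3.12); here $Z$ does not involve $G_d$, since $d$ is even. In both cases,

$$|EF\mathbf 1(|T|\le3L)|\lesssim Q(H^{-p}+\lambda_*)+\lambda_*Q^\alpha\lesssim qH^{3-p}+qH^{4a+3}R^{-\bar b},$$

where we used $Q\le Q^\alpha$ and $\alpha+\beta=1$. By (3.10), this is $\lesssim q/(RH)$. □

*Proof of Theorem 2.2.* If $u_j\ge k/2$, then $\Delta(S_j)\le\sqrt2M_j/\sqrt k$. Suppose instead that $u_j<k/2$, so that $\sigma^2=\operatorname{Var}S_j\gtrsim k$. Let $\Gamma$ be the difference between the distribution functions of $S_j$ and $N(0,\sigma^2)$.

Fix an even probability density $\zeta$ whose characteristic function $\widehat\zeta$ is smooth and supported in $[-1,1]$. For $A\ge A_0$, put $\ell_0=AM_j$ and $\zeta_0(y)=\ell_0^{-1}\zeta(y/\ell_0)$. The standard smoothing inequality gives

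$$\Delta(S_j)\le2\|\Gamma*\zeta_0\|_\infty+C\ell_0/\sqrt k .$$

To see this, take $c$ with $\int_{-c}^c\zeta\ge3/4$ and evaluate the convolution at distance $c\ell_0$ from a near-extremum of $\Gamma$. Then use the monotonicity of distribution functions and the bound on the normal density.

By Fourier inversion,

$$\Gamma*\zeta_0(z)=\int e^{-\mathrm itz}\big(Ee^{\mathrm itS_j}-e^{-\sigma^2t^2/2}\big)\frac{\widehat\zeta(\ell_0t)}{-2\pi\mathrm it}\,dt.$$

Choose a smooth $\chi\ge0$, supported in $\{1/2\le|t|\le2\}$, with $\sum_{l\in\mathbb Z}\chi(2^lt)=1$ for $t\ne0$. Split the integral using the factors $\chi(\ell t)$, where $\ell=2^l\ell_0$. Only $l\ge0$ contributes.

By Lemma 3.5 with $u=k$, the terms with $\ell>k^{1/2-\nu}$ contribute in total at most a constant times

$$k^{-\kappa_0}\int_0^{2k^\nu}(\theta^r+\theta^3)\frac{d\theta}\theta\lesssim k^{3\nu-\kappa_0}\le k^{-\kappa}.$$

For $\ell\le k^{1/2-\nu}$, the normal characteristic function contributes $O(e^{-ck/\ell^2})$, and these terms sum to $O(k^{-\kappa})$. The remaining contribution is $E\psi((S_j-z)/\ell)$, with $\psi$ as in Lemma 3.8 and

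$$\mu(t)=\frac{\chi(t)\widehat\zeta(2^{-l}t)}{-2\pi\mathrm it}.$$

The derivatives of $\mu$ are bounded uniformly in $l\ge0$. Summing Lemma 3.8 over $l$ and using $k^{-\kappa}\le M_j/\sqrt k$, we obtain

$$\Delta(S_j)\le C\big(A+(1+D)A^{-\nu}\big)\frac{M_j}{\sqrt k},$$

where $C$ does not depend on $A$, $j$ or $D$. Maximizing over $j$ gives

$$D\le CA+C(1+D)A^{-\nu}.$$

Choose the constant $A$ so that $CA^{-\nu}\le1/2$. Since $D$ is finite, $D\lesssim1$. Finally $u_n=0$, so

$$\Delta_n=\Delta(S_n)\le DM/\sqrt k\lesssim k^{-\kappa}.\qquad\square$$
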